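\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Ceil}{\mathfrak{K}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\At}{\widetilde{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\begin{center}
{\bf\LARGE Optimal time--space tradeoffs for solving\\[4pt] projected fixed-point equations from stored data}
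\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A projected linear fixed-point equation in $d$ dimensions, built from $O(d)$ stored observations, can be solved by reading each observation once if about $d^2$ numbers fit in memory. Iterative methods keep only $O(d)$ numbers, but they reread the data more often as the conditioning worsens. We prove that this cost is unavoidable with subquadratic memory, even for algorithms that read the observations exactly, choose adaptively which one to read next, and perform arbitrary computations. For condition number $\kappa$ and relative accuracy $\eps$, the optimal number of accesses is $\Theta(d\kappa\log(1/\eps))$. With $d^{2-\delta}$ bits of memory, this holds until $\kappa\log(1/\eps)$ reaches order $\delta\log d/\log(\eps^{-1}\log d)$, where our lower bound saturates. We also obtain tight bounds at constant accuracy for least squares and for temporal difference learning with experience replay on reversible chains. These results answer a question of Sharan, Sidford and Valiant, who asked for any separation between bounded and unbounded memory when the data can be revisited at will.
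\end{abstract}

\section{Introduction}

Many estimation problems lead to a linear equation $v=Lv+b$ in a space that is too large to work in. The usual remedy is to project the equation onto a subspace of dimension $d$ and to replace $(L,b)$ by an average of $N$ observations. When each observation has rank one, the resulting equation reads, in coordinates,
\begin{align}\label{eq:fp}
\theta=M\theta+h,\qquad I-M=\frac1N\sum_{i=1}^N x_iy_i^\top,\qquad h=\frac1N\sum_{i=1}^N R_ix_i,
\end{align}
where $x_i,y_i\in\R^d$ and $R_i\in\R$. Two instances will accompany us.

\begin{example}[Linear regression]
With covariates $x_i=y_i$ and responses $R_i$, equation~\eqref{eq:fp} is the system of normal equations. \hfill$\clubsuit$
\end{example}

\begin{example}[Policy evaluation]\label{ex:td}
Let $\psi_i,\psi_i^+$ be the features of a state and of its successor, let $R_i$ be the reward, and let $\gamma\in[0,1)$ be the discount factor. With $x_i=\psi_i$ and $y_i=\psi_i-\gamma\psi_i^+$, equation~\eqref{eq:fp} defines the least squares temporal difference (LSTD) estimate~\cite{BB96}. \hfill$\clubsuit$
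\end{example}

Mou, Pananjady and Wainwright~\cite{MPW20} identified the optimal approximation factor and the optimal leading statistical error for projected equations, and showed that averaged stochastic approximation attains both. However, their guarantee applies only after a number of samples that grows polynomially with the conditioning of the problem. For policy evaluation, this includes the condition number of the features. Solving equation~\eqref{eq:fp} directly is unaffected by the choice of basis, but it requires a $d\times d$ matrix in memory.

Practice offers a third option: keep the observations in external storage and return to them. Multi-epoch training, variance reduction, importance sampling and prioritized experience replay~\cite{Lin92,SQAS16} all work this way. It is natural to ask how much this freedom can buy.
\begin{quote}
\emph{Can an algorithm with far fewer than $d^2$ bits of working memory, allowed to reread any observation at any time, avoid paying for conditioning?}
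\end{quote}
Sharan, Sidford and Valiant~\cite[Section 1.1]{SSV19} proposed this model for regression with $O(d)$ examples in read-only memory. They asked for the tradeoff between memory, error and number of accesses, and singled out the proof of any nontrivial gap between bounded and unbounded memory as an open problem.

The usual techniques do not apply. Oracle lower bounds restrict what an algorithm may compute from an observation. Streaming lower bounds rely on data that are fresh or that arrive in an order outside the algorithm's control. Classical time--space tradeoffs for linear algebra become vacuous once the memory can hold the answer.

\subsection{Contributions and organization}

We show that the answer is negative, and that the standard iterative methods are optimal up to a universal constant.
\begin{itemize}
\item Theorem~\ref{thm:main} shows that an algorithm with $S$ bits of memory needs order
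\[
d\cdot\min\Big\{\kappa\log(1/\eps),\ \frac{\log(d^2/S)}{\log(\eps^{-1}\log d)}\Big\}
\]
accesses. Proposition~\ref{prop:upper} attains the first term with $O(d)$ stored numbers. For fixed $\kappa$ and $\eps$, the complexity is therefore the same, up to a universal constant, for all memory sizes from $O(d\log d)$ to $d^2/\mathrm{polylog}(d)$.
\item Theorem~\ref{thm:null} is the underlying average-case result. It bounds the number of row accesses needed to find an approximate null vector of a Gaussian matrix.
\item Section~\ref{sec:cons} derives a superlinear bound for random square systems. It also shows that, at constant accuracy, the complexity of LSTD on reversible chains is $\Theta(d\sqrt{\chi/(1-\gamma)})$ below the same ceiling, where $\chi$ is the condition number of the features. Least squares is the case $\gamma=0$.
\end{itemize}
The second term in the minimum is a real limitation: we do not prove that $d^{1+\Omega(1)}$ accesses are ever necessary.

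Section~\ref{sec:back} defines the model, and Section~\ref{sec:main} states the general results. Section~\ref{sec:cons} treats the two examples. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:disc} lists what remains open.

\subsection{Related work}

\paragraph{Oracle complexity:} Nemirovsky~\cite{Nem92} established the optimality of Krylov methods for linear operator equations. For randomized algorithms that use matrix--vector products, see Braverman et al.~\cite{BHSW20} and the sharp $\Omega(\kappa\log(1/\eps))$ bound of Derezi\'nski, Epperly and Meyer~\cite{DEM26}, which has a short proof due to Shamir~\cite{Sha26}. Woodworth and Srebro~\cite{WS16} treat finite sums accessed through gradient and proximal oracles. Li, Lan and Pananjady~\cite{LLP21} treat policy evaluation methods whose iterates lie in the span of past temporal differences. Our algorithms see the raw observations, and only their memory is limited.

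\paragraph{Learning with bounded memory:} Raz~\cite{Raz16} proved a memory--sample tradeoff for parity learning. For regression from fresh isotropic Gaussian samples, Sharan et al.~\cite{SSV19} showed that subquadratic memory forces $\Omega(d\log\log(1/\eps))$ samples at small $\eps$, and a recent preprint~\cite{OAI26} obtains $\Omega(d\log(1/\eps))$. Dagan, Kur and Shamir~\cite{DKS19} showed that finding an approximate null vector in a single pass needs quadratic memory; we take this problem from them. Memory--query tradeoffs are also known for convex optimization and feasibility oracles~\cite{MSSV22,MNS26,YB26}.

\paragraph{Branching programs:} Abrahamson's tradeoffs for algebraic problems~\cite{Abr91} require the memory to be smaller than the output. For larger memory, the lower bounds known to us for explicit problems exceed the input length by polylogarithmic factors at most~\cite{BNS92,Ajt05,BSSV03}. From that literature we borrow the device of cutting a computation into segments and grouping the inputs by the segments that read them.

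\paragraph{Other ingredients:} Bounding Fisher information by message length is familiar from distributed estimation~\cite{BHO20}. Isolating the few directions on which a short message is informative is in the spirit of lifting theorems~\cite{GPW17}. Our partition lemma is an energy-increment argument of the kind used for regularity lemmas~\cite{Tao06}.

\subsection{Notation}

We write $\|\cdot\|$, $\op{\cdot}$ and $\fro{\cdot}$ for the Euclidean, operator and Frobenius norms, and $P_V$ for the orthogonal projection onto a subspace $V$. For a set $U$ of row indices, $A_U$ is the corresponding submatrix of $A$. For a symmetric matrix $X$, we denote its positive part by $X_+$, its $k$-th largest eigenvalue by $\lambda_k(X)$, and its pseudoinverse by $X^\dagger$. The standard Gaussian measure on a space of matrices is $\nu$. The letters $c,C$ denote positive universal constants, and we assume $d\ge3$.

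\section{Background}\label{sec:back}

\subsection{Problem formulation}

An \emph{algorithm with $S$ bits and $T$ accesses} has a state in $\{0,1\}^S$, with a fixed initial value. At each of $T$ steps, it selects an observation as a function of its state, reads that observation exactly, and replaces its state by a measurable function of the old state and the observation. These functions may depend on the step. The output is a function of the final state. A randomized algorithm is a distribution over such algorithms, so that random bits are free and need not be stored. This is the branching program model, with one variable for each observation.

Let $\mathbb{C}(d,\kappa)$ be the class of data sets with $N=2d$ observations such that
\[
\op{I-M}\le1,\qquad \op{(I-M)^{-1}}\le\kappa,\qquad \|h\|=1,\qquad \|x_i\|,\|y_i\|,|R_i|\le N .
\]
The last two conditions only fix a scale for finite-precision arithmetic. Let $\theta^*$ be the solution of equation~\eqref{eq:fp}. We define $T^*(d,\kappa,\eps,S)$ as the least $T$ for which some randomized algorithm with $S$ bits and $T$ accesses achieves
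\[
\|\widehat\theta-\theta^*\|\le\eps\|\theta^*\|
\]
with probability at least $1/2$ on every data set in $\mathbb{C}(d,\kappa)$.

\subsection{Examples}

A direct solver stores the rounded data, which takes $O(d^2\log(d\kappa/\eps))$ bits and $N$ accesses. Stochastic approximation with replay stores a few vectors, and possibly a priority for each observation. The model also covers greedy row selection, sketching, low-rank and block preconditioners, and methods that manipulate the bits of the data in ways unrelated to linear algebra.

\section{Main results for general projected linear equations}\label{sec:main}

\subsection{Upper bounds}

The benchmark is Chebyshev iteration on the normal equations. This result is classical, and we record it in order to account for precision.

\begin{proposition}\label{prop:upper}
If $\kappa\ge1$, $\eps\le1/2$ and $S\ge Cd\log(d\kappa/\eps)$, then $T^*(d,\kappa,\eps,S)\le Cd\kappa\log(1/\eps)$.
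\end{proposition}
\noindent See Section~\ref{sec:pf-upper} for the proof.

\subsection{Lower bounds}

For $d\le S\le d^2$, define
\[
\Ceil(\eps):=\frac{\log(d^2/S)}{\log(\eps^{-1}\log d)} .
\]

\begin{theorem}\label{thm:main}
There are universal constants $c,\kappa_0>0$ such that, for all $\kappa\ge\kappa_0$, $\eps\le1/200$ and $d\le S\le d^2$,
\[
T^*(d,\kappa,\eps,S)\ \ge\ \frac d3\,\Big\lfloor c\cdot\min\big\{\kappa\log(1/\eps),\ \Ceil(\eps)\big\}\Big\rfloor .
\]
\end{theorem}
\noindent See Section~\ref{sec:pf-main} for the proof.

Thus, when $\kappa\log(1/\eps)\le\Ceil(\eps)$, no use of the additional memory and no rule for ordering the accesses improves on Proposition~\ref{prop:upper} by more than a constant factor. In contrast, $2d$ accesses suffice once the data fit in memory.

The theorem follows from an average-case statement, in which the observations are the rows of a Gaussian matrix.

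\begin{theorem}\label{thm:null}
Let $A\in\R^{n\times p}$ have i.i.d.\ standard Gaussian entries, with $\lambda:=1-n/p\in(0,10^{-4}]$. Let $\eps\in(0,1/2]$, let $K\ge1$ be an integer, and set $\Lambda:=K\log p/(\lambda\eps)$. Suppose that
\begin{align}\label{eq:hyp}
\text{\rm(a)}\quad K\le\frac{\log(1/\eps)}{7000\,\lambda},\qquad\qquad
\text{\rm(b)}\quad S+p\le p^2\Lambda^{-2000K}.
\end{align}
Then the output $\widehat v$ of any algorithm with $S$ bits and at most $Kn$ accesses to the rows of $A$ satisfies
\[
\Prob\big(\widehat v\neq0\ \text{ and }\ \dist(\widehat v,\ker A)\le\eps\|\widehat v\|\big)\le\tfrac1{10}.
\]
\end{theorem}
\noindent See Section~\ref{sec:pf-null} for the proof. We have not optimized the constants.

The idea is to attach to an arbitrary algorithm an increasing sequence of low-dimensional subspaces, which play the role of Krylov spaces. Given the recorded memory states, a block of rows that have always been read together still looks Gaussian in all but a few directions. These exceptional directions depend only on the few other rows that were read alongside the block. We can therefore learn the directions that are exceptional for many blocks by inspecting a small random sample of blocks. The resulting subspaces lag behind the algorithm by a fraction of a pass. Each new subspace removes only an $O(\lambda)$ fraction of the squared distance to the null vector that the algorithm finally approximates.

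\section{Consequences for specific models}\label{sec:cons}

Throughout this section, $d\le S\le d^2$. Both corollaries are proved in Section~\ref{sec:pf-main}.

\subsection{Linear regression}

Our first consequence concerns noiseless regression with isotropic Gaussian covariates.

\begin{corollary}\label{cor:square}
Let $X\in\R^{d\times d}$ and $R\in\R^d$ have i.i.d.\ standard Gaussian entries, and let $\theta^*=X^{-1}R$. There is a universal $c>0$ such that any algorithm with $S$ bits that achieves $\|\widehat\theta-\theta^*\|\le\|\theta^*\|/4$ with probability at least $1/2$ makes at least $\frac d2\lfloor c\,\Ceil(1/2)\rfloor$ accesses to the rows of $[X\ R]$.
\end{corollary}

With $d^{2-\delta}$ bits, this is $\Omega(\delta\,d\log d/\log\log d)$ accesses, whereas $d$ accesses suffice with unrestricted memory. This gives the separation requested in~\cite{SSV19}. The sharp dependence on the condition number is the case $\gamma=0$ of the next result.

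\subsection{Temporal difference learning}

Consider Example~\ref{ex:td} with a replay buffer of $N=3d$ transitions. Call the buffer \emph{reversible} if the multiset of pairs $(\psi_i,\psi_i^+)$ is unchanged when every pair is reversed. Let $B:=N^{-1}\sum_i\psi_i\psi_i^\top$. We denote by $\mathbb{C}_{\mathrm{TD}}(d,\chi,\gamma)$ the class of reversible buffers with $\chi^{-1}I\preceq B\preceq I$, $\|h\|=1$ and $|R_i|\le N\chi$.

\begin{corollary}\label{cor:td}
Let $\chi\ge2$ and $\gamma\in[0,1)$. Suppose that an algorithm with $S$ bits computes the LSTD solution to relative Euclidean error $1/10$, with probability at least $1/2$, on every buffer in $\mathbb{C}_{\mathrm{TD}}(d,\chi,\gamma)$. Then it makes at least
\[
\frac d2\,\Big\lfloor c\cdot\min\Big\{\sqrt{\tfrac{\chi}{1-\gamma}},\ \Ceil(1/2)\Big\}\Big\rfloor
\]
accesses. The same lower bound holds for relative error in the value function norm $\|B^{1/2}\theta\|$. Conversely, $Cd\sqrt{\chi/(1-\gamma)}$ accesses and $Cd\log(d\chi/(1-\gamma))$ bits suffice for the Euclidean guarantee.
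\end{corollary}

In particular, no replay rule can give a method with subquadratic memory the insensitivity of LSTD to the conditioning of the features.

\section{Proofs}\label{sec:proofs}

We use the following standard facts. A $1$-Lipschitz function of a standard Gaussian matrix exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. If $G$ is a standard Gaussian $a\times b$ matrix, then $\E\op{G}\le\sqrt a+\sqrt b$. If also $a\le b$, its smallest singular value is below $\sqrt b-\sqrt a-t$ with probability at most $e^{-t^2/2}$~\cite{DS01}.

\subsection{Proof of Theorem~\ref{thm:null}}\label{sec:pf-null}

By averaging, we may assume that the algorithm is deterministic. Note that $\Lambda\ge10^4$, and that $K/\lambda$, $\log p$ and $1/(\lambda\eps)$ are all at most $\Lambda$. Condition~\eqref{eq:hyp}(b) implies $p\ge\Lambda^{2000}$. Set
\[
\eta=\Lambda^{-4},\quad \sigma=\Lambda^{-3},\quad L=16K,\quad q=\lceil\Lambda^{12}\rceil,\quad r=256K^2q,\quad m=\Big\lfloor\frac n{8r}\Big\rfloor,\quad D=\Lambda^{16}(S+p).
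\]
We also need decreasing block sizes $u_1>\dots>u_L$ and a rank $k$:
\[
u_L=\lceil\Lambda^{40}\sqrt D\rceil,\qquad u_\ell=\lceil\Lambda^{35}\rceil u_{\ell+1},\qquad k=\lfloor u_L\Lambda^{-36}\rfloor .
\]
These choices and condition~\eqref{eq:hyp}(b) give
\begin{align}\label{eq:sizes}
Lr+1\le\Lambda^{16},\qquad Kn\le Lrm\le2Kn,\qquad u_1\le p\Lambda^{-400K},\qquad Lqk+1\le u_L\Lambda^{-22}.
\end{align}

\paragraph{Exceptional directions of an event.}
Let $\Omega\subseteq\R^{u\times p}$ satisfy $\nu(\Omega)>0$. Draw $X\sim\nu(\cdot\mid\Omega)$ and an independent $W\sim\nu$, and set $Y=\sqrt{1-\sigma^2}\,X+\sigma W$. Let $f$ be the density of $Y$, and let $s=\nabla\log f(Y)\in\R^{u\times p}$ be its score. Define the $p\times p$ matrices
\[
J(\Omega):=\frac1u\,\E[s^\top s],\qquad Q(\Omega):=(J(\Omega)-I)_+ .
\]
The first lemma says that $Q(\Omega)$ has few large eigenvalues. It also says that, in a direction $v$ where $Q(\Omega)$ is small, the vector $Yv$ cannot be much shorter than a Gaussian vector.

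\begin{lemma}\label{lem:fisher}
{\rm(a)} We have $0\preceq Q(\Omega)\preceq\sigma^{-2}I$ and $\fro{Q(\Omega)}^2\le\frac{2}{u\sigma^4}\log\frac1{\nu(\Omega)}$.

\noindent{\rm(b)} Let $v$ be a unit vector. Let $\Gamma$ be an orthogonal projection on $\R^u$ that is a function of $Y(I-vv^\top)$ and has rank at least $(1-2\eta)u+2$. Then
\[
\E\Big[\frac{u}{\|\Gamma Yv\|^2}\Big]\le\frac{1+v^\top Q(\Omega)v}{(1-2\eta)^2}.
\]
\end{lemma}

Further conditioning can create new exceptional directions. The second lemma splits $\Omega$ in advance, so that a small amount of further conditioning has little effect. For a finite partition $\cP$ of $\Omega$, let $Q_\cP(X)$ be the matrix $Q$ of the cell containing $X$, with $Q=0$ on null cells. We write $\cP\vee\cZ$ for the common refinement of two partitions.

\begin{lemma}\label{lem:partition}
Let $\varpi=4/(u\sigma^4)$ and $X\sim\nu(\cdot\mid\Omega)$. There is a finite partition $\cP=\cP(\Omega)$ with the following properties.

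\noindent{\rm(a)} We have $\E\fro{Q_\cP(X)}^2\le\varpi\log(1/\nu(\Omega))$.

\noindent{\rm(b)} For every partition $\cZ$ with at most $e^b$ cells, $\E\fro{Q_{\cP\vee\cZ}(X)-Q_\cP(X)}^2\le\varpi(b+1)$.
\end{lemma}
\noindent See Sections~\ref{sec:pf-fisher} and~\ref{sec:pf-partition} for the proofs.

\paragraph{Transcripts and blocks.}
Pad the computation to $Lrm$ accesses. Divide it into $L$ \emph{epochs}, each consisting of $r$ \emph{segments} of $m$ accesses. Let $I_t$ be the set of rows read in segment $t$. The transcript $\tau_\ell$ lists the set $I_t$ and the final state of each segment $t$ in epochs $1,\dots,\ell$. It takes at most $2^{Lr(S+n)}\le e^D$ values. Started from a given state, whether a segment reads exactly $I_t$ and ends in a given state depends only on $A_{I_t}$. Hence, for each value $\tau$, there are sets $\mathcal{E}_t$ such that
\begin{align}\label{eq:cyl}
\{\tau_\ell=\tau\}=\bigcap_t\{A_{I_t}\in\mathcal{E}_t\},
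\end{align}
where $\mathcal{E}_t$ is determined by the part of $\tau$ up to segment $t$.

The \emph{signature} of a row at epoch $\ell$ is the set of segments in epochs $1,\dots,\ell$ that read it. Discard the rows read in epoch $\ell$, and the rows whose signature has more than $16K$ elements. Each of these steps removes at most $n/8$ rows. Using a fixed rule, split the remaining rows of each signature into blocks of size $u_\ell$, and discard the remainders. There are at most $(Lr+1)^{16K}\le\Lambda^{256K}$ signatures to consider, so by~\eqref{eq:sizes} this loses at most $n/8$ further rows. We obtain a family $\cB_\ell$ of disjoint blocks, determined by $\tau_\ell$, that covers at least $5n/8$ rows.

For $U\in\cB_\ell$, let $I(U)$ be the union of the sets $I_t$ over the signature of $U$, so that $|I(U)|\le16Km$. Let $\Omega_U$ be the set of values of $A_U$ for which $A_{I_t}\in\mathcal{E}_t$ for all $t$ in that signature, when the other rows are held fixed. By~\eqref{eq:cyl}, conditionally on $\tau_\ell$ and on the rows outside $U$, the law of $A_U$ is $\nu(\cdot\mid\Omega_U)$. Define
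\[
Q_U:=Q_{\cP(\Omega_U)}(A_U).
\]
The algorithm has finitely many transition maps, each with finitely many values. Consequently only finitely many sets $\Omega_U$ can occur, and the choice of partitions raises no measurability issue.

If the signature of $U$ is empty, then $Q_U=0$ by Lemma~\ref{lem:partition}(a). Otherwise $U\subseteq I(U)$. Since $U$ is not read in epoch $\ell$, we have in both cases that
\begin{align}\label{eq:local}
\text{for $U\in\cB_\ell$, the matrix $Q_U$ is a function of $U$, $\tau_{\ell-1}$ and $A_{I(U)}$.}
\end{align}

\paragraph{The subspaces.}
Using a random seed $\omega$ independent of $A$, sample $q$ blocks independently and uniformly from each family $\cB_\ell$. For each sampled block $U$, take $k$ leading eigenvectors of $Q_U$, omitting those with eigenvalue zero. Let $V_\ell$ be the span of all the vectors obtained from $\cB_1,\dots,\cB_\ell$, and let $V_{L+1}=V_L+\operatorname{span}(\widehat v)$. Blocks in $\cB_1$ have empty signatures, so $V_1=\{0\}$. By~\eqref{eq:sizes}, we have $\dim V_{L+1}\le u_L\Lambda^{-22}$.

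\begin{lemma}\label{lem:sample}
Let $\bar Q_\ell$ be the average of $Q_U$ over $U\in\cB_\ell$. Then $\E\op{P_{V_\ell^\perp}\bar Q_\ell P_{V_\ell^\perp}}\le\eta$.
\end{lemma}

Let $\xi$ be the unit vector in the direction of $P_{\ker A}\widehat v$, or any measurably chosen unit null vector if this projection vanishes. Set $\rho_\ell=\|P_{V_\ell^\perp}\xi\|$. The following lemma is the main step.

\begin{lemma}\label{lem:epoch}
For each $\ell\le L$, the event $\cF_\ell:=\{\rho_\ell>\eps\text{ and }\rho_{\ell+1}^2<(1-400\lambda)\rho_\ell^2\}$ has probability at most $4\eta/\lambda^2$.
\end{lemma}
\noindent See Sections~\ref{sec:pf-sample} and~\ref{sec:pf-epoch} for the proofs.

Given these lemmas, we can finish the argument. With probability at least $1-64K\eta/\lambda^2\ge9/10$, none of the events $\cF_\ell$ occurs. Condition~\eqref{eq:hyp}(a) gives
\[
(1-400\lambda)^L\ge e^{-12800\lambda K}>\eps^2 .
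\]
Since $\rho_1=1$, induction then shows that $\rho_{L+1}>\eps$. On the other hand, suppose that $\widehat v\ne0$ and $\dist(\widehat v,\ker A)\le\eps\|\widehat v\|$. Then the sine of the angle between $\xi$ and $\widehat v\in V_{L+1}$ is at most $\eps$, so that $\rho_{L+1}\le\eps$. This proves the theorem. \qed

\subsubsection{Proof of Lemma~\ref{lem:fisher}}\label{sec:pf-fisher}

Write $J=J(\Omega)$. Differentiating the Gaussian convolution gives $s=-\E[W\mid Y]/\sigma$. By Jensen's inequality, $J\preceq\sigma^{-2}I$, which implies the first claim.

Let $Z\sim\nu$, and define $g(y)=\Prob(\sqrt{1-\sigma^2}\,y+\sigma Z\in\Omega)$. The law of $Y$ has density $g/\nu(\Omega)$ with respect to $\nu$. Therefore $s+Y=\nabla\log g(Y)$, and
\[
\nabla\log g(y)=\frac{\sqrt{1-\sigma^2}}{\sigma}\,\mu,\qquad\text{where}\quad\mu=\E\big[Z\bigm|\sqrt{1-\sigma^2}\,y+\sigma Z\in\Omega\big].
\]
Applying Jensen's inequality to $e^{\langle\mu,Z\rangle}$ under the same conditioning gives $\fro{\mu}^2\le2\log(1/g(y))$. Since $\int g\,d\nu=\nu(\Omega)$ and $x\mapsto x\log(1/x)$ is concave, it follows that
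\begin{align}\label{eq:rel}
\E\fro{s+Y}^2\le\frac2{\sigma^2}\log\frac1{\nu(\Omega)} .
\end{align}
Integration by parts gives $\E[s^\top Y]=-uI$, and so $J-I=\E[s^\top(s+Y)]/u$. By the Cauchy--Schwarz inequality and the bound $J\preceq\sigma^{-2}I$, every vector $v$ satisfies
\[
\|(J-I)v\|^2\le\frac{\E\|(s+Y)v\|^2}{u\sigma^2}.
\]
Summing over an orthonormal basis and using~\eqref{eq:rel} proves part (a).

For part (b), we use Hardy's inequality: if $j\ge3$ and $\phi\in H^1(\R^j)$, then
\[
(j-2)^2\int\frac{\phi(x)^2}{\|x\|^2}\,dx\le4\int\|\nabla\phi(x)\|^2\,dx .
\]
Fix $Y(I-vv^\top)$, which fixes $\Gamma$, and then fix $(I-\Gamma)Yv$. Apply the inequality to $\sqrt f$ as a function of the remaining coordinate $\Gamma Yv$, and integrate over the fixed coordinates. This yields
\[
(1-2\eta)^2u^2\;\E\|\Gamma Yv\|^{-2}\le\E\|\Gamma sv\|^2\le u\,v^\top Jv\le u\,(1+v^\top Q(\Omega)v),
\]
as claimed. \qed

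\subsubsection{Proof of Lemma~\ref{lem:partition}}\label{sec:pf-partition}

Let $\Delta=\log(1/\nu(\Omega))$ and $\Phi(\cP)=\E\fro{Q_\cP(X)}^2$. Let $H(\cP)$ be the entropy of the cell containing $X$. By Lemma~\ref{lem:fisher}(a), we have $\Phi(\cP)\le\frac\varpi2(\Delta+H(\cP))$. Hence the penalized energy
\[
\Psi(\cP):=\Phi(\cP)-\varpi H(\cP)\le\tfrac\varpi2\big(\Delta-H(\cP)\big)
\]
is bounded above. It is nonnegative for the trivial partition. Choose a finite measurable partition $\cP$ with $\Psi(\cP)\ge\max\{0,\sup\Psi-\varpi\}$. Then $H(\cP)\le\Delta$, which gives part (a).

Let $\cP'=\cP\vee\cZ$. Since $H(\cP')\le H(\cP)+b$, our choice of $\cP$ implies $\Phi(\cP')-\Phi(\cP)\le\varpi(b+1)$. Let $(J,Q)$ and $(J',Q')$ be the matrices of the cells of $\cP$ and $\cP'$ that contain $X$. The score of a mixture is the conditional expectation, given $Y$, of the scores of its components. Thus $J\preceq\E[J'\mid\cP]$. As $Q'\succeq J'-I$ and $Q\succeq0$, we obtain
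\[
\E\langle Q',Q\rangle\ge\E\langle J'-I,Q\rangle\ge\E\langle J-I,Q\rangle=\E\fro{Q}^2 .
\]
Expanding the square now gives $\E\fro{Q'-Q}^2\le\Phi(\cP')-\Phi(\cP)$, which proves part (b). \qed

\subsubsection{Proof of Lemma~\ref{lem:sample}}\label{sec:pf-sample}

Condition on $A$, and let $Q^{(1)},\dots,Q^{(q)}$ be the matrices of the blocks sampled from $\cB_\ell$. They are i.i.d.\ with mean $\bar Q_\ell$. We use the following consequence of Lieb's theorem~\cite[Section 3]{Tro12}: for a fixed symmetric matrix $H$ and independent random symmetric matrices $X_i$,
\[
\E\trace\exp\Big(H+\sum_iX_i\Big)\le\trace\exp\Big(H+\sum_i\log\E e^{X_i}\Big).
\]
Take $X_i=-\sigma^2Q^{(i)}$ and $H=q\sigma^2\bar Q_\ell/2$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\log\E e^{X_i}\preceq-\sigma^2\bar Q_\ell/2$, so the right-hand side is at most $p$. By Jensen's inequality,
\[
\E\,\lambda_1\Big(\bar Q_\ell-\frac2q\sum_iQ^{(i)}\Big)\le\frac{2\log p}{q\sigma^2}\le2\Lambda^{-5}.
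\]
Every unit vector $v\perp V_\ell$ satisfies $v^\top Q^{(i)}v\le\lambda_{k+1}(Q^{(i)})$. After averaging over $A$, the quantity in the lemma is therefore at most $2\Lambda^{-5}+2\,\E\lambda_{k+1}(Q^{(1)})$.

For a fixed transcript and one of its blocks $U$, the probability that this transcript occurs and $\nu(\Omega_U)<e^{-2D}$ is at most $e^{-2D}$. Hence some block of $\cB_\ell$ has this property with probability at most $ne^{-D}$. For such blocks we use the bound $\lambda_{k+1}(Q_U)\le\sigma^{-2}$. For the others we use $\lambda_{k+1}(Q_U)\le\fro{Q_U}/\sqrt k$, and apply Lemma~\ref{lem:partition}(a) conditionally on $\tau_\ell$ and the rows outside $U$. Thus
\[
\E\lambda_{k+1}(Q^{(1)})\le\sigma^{-2}ne^{-D}+\sqrt{\frac{8D}{u_Lk\sigma^4}}\le5\Lambda^{-16},
\]
and the lemma follows. \qed

\subsubsection{Proof of Lemma~\ref{lem:epoch}}\label{sec:pf-epoch}

Write $u=u_\ell$, $V=V_\ell$ and $\cF=\cF_\ell$. On $\cF$, some direction that is new in $V_{\ell+1}$ correlates with a null vector. We will impose the equations of a smoothed copy of $A$ one block at a time, and show that this destroys the correlation at the same rate as fresh Gaussian equations would.

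\paragraph{Step 1: A short description of the new direction.}
Let $V'=V_{\ell+1}\cap V^\perp$. On $\cF$, we have $\|P_{V'}\xi\|^2=\rho_\ell^2-\rho_{\ell+1}^2>400\lambda\rho_\ell^2$. For each possible subspace $V'$, fix a $1$-net of its unit sphere with at most $3^{\dim V'}$ points. On $\cF$, some point $w$ of this net satisfies
\begin{align}\label{eq:w}
\langle w,\xi\rangle\ge\tfrac12\|P_{V'}\xi\|\ge10\sqrt\lambda\,\rho_\ell .
\end{align}
On $\cF$, let $\zeta$ record the index of $w$ in the net and, if $\ell<L$, the row indices of the $q$ blocks sampled from $\cB_{\ell+1}$. Off $\cF$, let $\zeta$ be a null symbol. Then $\zeta$ is a function of $(A,\omega)$. It takes at most $e^b$ values, where
\begin{align}\label{eq:advice}
b+1\le qu_{\ell+1}\log n+2u_L\Lambda^{-22}+2\le6u\Lambda^{-22},
\end{align}
with the convention $u_{L+1}=0$. The objects constructed below are defined on $\cF$.

Let $I_*$ be the union of the sets $I(U)$ over all blocks sampled from families of index at most $\ell+1$. We record three facts.
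\begin{itemize}
\item The set $I_*$ is determined by $(\tau_\ell,\omega,\zeta)$, and $|I_*|\le Lq\cdot16Km=rm\le n/8$.
\item By~\eqref{eq:local}, both $V$ and $w$ are functions of $(\tau_\ell,\omega,\zeta,A_{I_*})$. For $\ell=L$, this uses the fact that $\tau_L$ determines $\widehat v$.
\item The set $I_*$ is a union of sets $I_t$ from epochs $1,\dots,\ell$. Hence every block of $\cB_\ell$ is either contained in $I_*$ or disjoint from it.
\end{itemize}
Call the blocks of $\cB_\ell$ that are disjoint from $I_*$ \emph{free}. They cover at least $n/2$ rows.

\paragraph{Step 2: Imposing the blocks in random order.}
Let $W\in\R^{n\times p}$ be an independent standard Gaussian matrix, and set $\At=\sqrt{1-\sigma^2}\,A+\sigma W$. Using a further independent seed $\omega'$, list the free blocks in uniformly random order $U_1,U_2,\dots$. Let $C_j$ be the set of all rows outside $U_j\cup U_{j+1}\cup\cdots$, and let $d_j=p-|C_j|$. Then $d_1\ge p/2$ and $d_{j+1}=d_j-u$. Let $j_0$ be the last index with $d_j\ge2\lambda p$. For $j\le j_0$, at least $\lambda p/u$ free blocks remain at step $j$. Since $d_{j_0}\le3\lambda p$, we also have
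\begin{align}\label{eq:harmonic}
\log\frac1{6\lambda}\le\sum_{j\le j_0}\log\frac{d_j+u}{d_j}\le\sum_{j\le j_0}\frac u{d_j}\le\frac1\lambda .
\end{align}

Define the decreasing subspaces $\cN_j=P_{V^\perp}(\ker\At_{C_j})$. Almost surely, $0<\dim\cN_j\le d_j$. Let $w_j=P_{\cN_j}w$ and $v_j=w_j/\|w_j\|$. If $w_j=0$, let $v_j$ be a unit vector of $\cN_j$ chosen by a fixed measurable rule. Set
\[
Y_j=\At_{U_j},\qquad Y_j'=Y_j(P_{\cN_j}-v_jv_j^\top).
\]
Let $\Gamma_j$ be the projection onto the orthogonal complement of the span of $Y_jV$ and $\lceil\eta u\rceil$ leading left singular vectors of $Y_j'$. Its rank is at least $(1-2\eta)u+2$. Since $v_j\perp V$, it depends on $Y_j$ only through $Y_j(I-v_jv_j^\top)$. Finally, define
\[
a_j=\frac{u}{(1+2\eta)^2d_j},\qquad g_j=\frac{a_j}{1+a_j}\Big(2-\frac{u}{\|\Gamma_jY_jv_j\|^2}\Big).
\]
We will bound the expectation of $\mathbf 1_\cF\sum_{j\le j_0}g_j$ from both sides. We use twice the following consequence of Step 1: on the event $U_j=U$, the objects $V$, $\cN_j$, $v_j$ and $d_j$ are functions of $\tau_\ell$, $\zeta$, $\omega$, $\omega'$ and the rows of $(A,W)$ outside $U$.

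\paragraph{Step 3: Upper bound.}
Let $\mathcal G$ be the event on which the following hold:
\begin{itemize}
\item[(i)] $\op W\le3\sqrt p$, and the smallest singular value of $\At$ is at least $\lambda\sqrt p/4$;
\item[(ii)] if $\cF$ occurs, then $\op{\Gamma_jY_j'}\le(1+2\eta)\sqrt{d_j}$ for all $j\le j_0$.
\end{itemize}
Part (i) fails with probability at most $2e^{-\lambda^2p/32}$.

For part (ii), let $i_0=\lceil\eta u\rceil$, and consider a standard Gaussian matrix with $u$ rows and at most $d_j$ columns. The Euclidean norm of its $i_0$ largest singular values is $1$-Lipschitz, and has mean at most $\sqrt{i_0}(\sqrt{d_j}+\sqrt u)$. Moreover, $\sqrt u\le\eta\sqrt{d_j}$. Its $i_0$-th singular value therefore exceeds $(1+2\eta)\sqrt{d_j}$ with probability at most $\exp(-\eta^3u\lambda p)$. Now fix candidate values of $(\tau_\ell,\zeta,j,U_j)$. The corresponding subspace $\cN_j\cap v_j^\perp$ is a function of variables that are independent of $\At_{U_j}$ under the unconditional law, so this bound applies. There are at most $e^{D+b}n^2\le e^{3D}$ candidates, whereas $\eta^3u\lambda p\ge\Lambda^{-13}u^2\ge4D$. Hence part (ii) fails with probability at most $e^{-D}$. Altogether, $\Prob(\mathcal G^c)\le\eta$.

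We now work on $\cF\cap\mathcal G$. Let $y=\Gamma_jY_jv_j$. Since $y\perp Y_jV$, we have $Y_j^\top y\perp V$. It follows that, for every $x\in\ker\At_{C_{j+1}}$,
\[
\langle Y_j^\top y,P_{V^\perp}x\rangle=\langle y,Y_jx\rangle=0 .
\]
Thus the vector $P_{\cN_j}Y_j^\top y=\|y\|^2v_j+Y_j'^\top y$ is orthogonal to $\cN_{j+1}$. Its two summands are orthogonal to each other, and so
\[
\|P_{\cN_{j+1}}v_j\|^2\le\frac{\|Y_j'^\top y\|^2}{\|y\|^4+\|Y_j'^\top y\|^2}\le\frac1{1+a_j\|y\|^2/u}\le e^{-g_j}.
\]
The last step uses the inequality $\log(1+a/t)\ge\frac a{1+a}(2-t)$. It follows from the tangent bound at $t=1$ for this convex function of $t$, together with $\log(1+a)\ge a/(1+a)$. Since $w_{j+1}=P_{\cN_{j+1}}w_j$, we conclude that
\[
\|w_{j_0+1}\|^2\le\exp\Big(-\sum_{j\le j_0}g_j\Big).
\]

On the other hand, let $\widetilde\xi=P_{\ker\At}\xi$. Since $\At\xi=\sigma W\xi$, part (i) gives
\[
\|\widetilde\xi-\xi\|\le12\sigma/\lambda\le\sqrt\lambda\,\eps\le\sqrt\lambda\,\rho_\ell .
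\]
The vector $P_{V^\perp}\widetilde\xi$ lies in $\cN_{j_0+1}$ and has norm at most $2\rho_\ell$. By~\eqref{eq:w} and $w\perp V$, its inner product with $w$ is at least $9\sqrt\lambda\,\rho_\ell$. Hence $\|w_{j_0+1}\|^2\ge20\lambda$.

Off $\mathcal G$, we use the bound $g_j\le2u/d_j$ and~\eqref{eq:harmonic}. Combining the two cases gives
\begin{align}\label{eq:up}
\E\Big[\mathbf 1_\cF\sum_{j\le j_0}g_j\Big]\le\Prob(\cF)\log\frac1{20\lambda}+\frac{2\eta}\lambda .
\end{align}

\paragraph{Step 4: Lower bound.}
Fix a value of $\tau_\ell$ and a block $U\in\cB_\ell$. Condition on this transcript, on $(\omega,\omega')$, and on the rows of $(A,W)$ outside $U$. Then $A_U\sim\nu(\cdot\mid\Omega_U)$, and the value of $\zeta$ defines a partition $\cZ$ of $\Omega_U$. Let $Q_U'=Q_{\cP(\Omega_U)\vee\cZ}(A_U)$. By Lemma~\ref{lem:partition}(b) and~\eqref{eq:advice}, under this conditioning we have
\begin{align}\label{eq:stable}
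\E\fro{Q_U'-Q_U}\le\sqrt{24\Lambda^{-10}}\le\eta .
\end{align}

Condition further on the cell of $\cP(\Omega_U)\vee\cZ$ that contains $A_U$. This determines whether the event $\cF\cap\{j\le j_0,\ U_j=U\}$ occurs. On that event, it also determines $V$, $\cN_j$, $v_j$ and $d_j$. Because $\zeta$ does not depend on $W$, the matrix $W_U$ remains standard Gaussian and independent of $A_U$. Lemma~\ref{lem:fisher}(b) therefore applies to $Y_j$, with this cell as the conditioning set. Since $(1-5\eta)u/d_j\le a_j/(1+a_j)\le u/d_j$, the conditional expectation of $g_j$ is at least
\[
\frac u{d_j}\Big(1-10\eta-2v_j^\top Q_U'v_j\Big)\ge\frac u{d_j}\Big(1-10\eta-2v_j^\top Q_Uv_j-2\fro{Q_U'-Q_U}\Big).
\]

We sum over $j$ and bound the last two terms. Since $u/d_j\le u/(\lambda p)$ and $|\cB_\ell|\le p/u$, inequality~\eqref{eq:stable} gives
\[
\E\Big[\mathbf 1_\cF\sum_{j\le j_0}\frac u{d_j}\fro{Q'_{U_j}-Q_{U_j}}\Big]\le\frac{u}{\lambda p}\,\E\sum_{U\in\cB_\ell}\fro{Q'_U-Q_U}\le\frac\eta\lambda .
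\]
For the other term, condition instead on $(A,W,\omega)$ and $U_1,\dots,U_{j-1}$. This fixes all the matrices $Q_U$ and the unit vector $v_j\perp V$. The block $U_j$ is uniform on a subfamily containing at least a $\lambda$ fraction of $\cB_\ell$. Hence the conditional mean of $v_j^\top Q_{U_j}v_j$ is at most $\op{P_{V^\perp}\bar Q_\ell P_{V^\perp}}/\lambda$. By~\eqref{eq:harmonic} and Lemma~\ref{lem:sample},
\[
\E\Big[\mathbf 1_\cF\sum_{j\le j_0}\frac u{d_j}\,v_j^\top Q_{U_j}v_j\Big]\le\frac\eta{\lambda^2}.
\]
Using~\eqref{eq:harmonic} once more, we arrive at
\begin{align}\label{eq:low}
\E\Big[\mathbf 1_\cF\sum_{j\le j_0}g_j\Big]\ge\Prob(\cF)\log\frac1{6\lambda}-\frac{12\eta}\lambda-\frac{2\eta}{\lambda^2}.
\end{align}
Since $\log(20/6)>1$, comparing~\eqref{eq:up} and~\eqref{eq:low} gives $\Prob(\cF)\le4\eta/\lambda^2$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and the corollaries}\label{sec:pf-main}

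In each proof, $K$ denotes the integer part appearing in the claimed bound. We may assume that $K\ge1$. For small $c$, this forces $d^2/S$, and hence $d$, to be large. We start with two observations.

First, suppose that $K\le c\,\Ceil(\eps)$, $d/2\le p\le d+1$ and $\lambda\ge10^{-5}/K$. Then $K\le\log d$, so $\Lambda\le(\eps^{-1}\log d)^C$. For small $c$, this gives $\Lambda^{2000K}\le(d^2/S)^{1/2}$. Since $S+p\le3S$, condition~\eqref{eq:hyp}(b) holds at accuracy $\eps$, and also at any larger accuracy parameter.

Second, let $\Ah=A/\sqrt p$, with rows $\widehat a_i$. With probability at least $4/5$,
\begin{align}\label{eq:typical}
\text{the singular values of $\Ah$ lie in }[\tfrac\lambda4,3],\qquad\|P_{\ker A}e_1\|^2\ge\frac\lambda2,\qquad e_1^\top(\Ah^\top\Ah)^\dagger e_1\le\frac{20}\lambda .
\end{align}
The first claim follows from the Gaussian bounds stated above. The second quantity has a beta distribution with mean $\lambda$ and variance at most $2\lambda/p$, so Chebyshev's inequality applies. The third has mean $\E\trace(AA^\top)^{-1}=n/(p-n-1)\le2/\lambda$, so Markov's inequality applies.

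In each reduction below, an observation depends on at most one row of $A$. An access to the data can thus be simulated by one access to $A$. A solver that succeeds with probability $1/2$ will produce an approximate null vector with probability at least $2/5$. By Theorem~\ref{thm:null}, it must then make more than $Kn$ accesses.

\paragraph{Proof of Theorem~\ref{thm:main}.}
Let $\lambda_*=\max\{80/\kappa,10^{-5}/K\}$. Choose integers $p,n$ with $p+n=d$ and $\lambda\in[\lambda_*,2\lambda_*]$. This is possible because $d$ is large and $K\le\log d$. For large $\kappa_0$, we have $\lambda\le10^{-4}$ and $n\ge d/3$. For small $c$, both conditions in~\eqref{eq:hyp} hold at accuracy $14\eps\le\sqrt\eps$.

Consider the following observations $(x,y,R)$, with $x,y\in\R^p\times\R^n$:
\begin{align*}
&\big((e_j,0),\ \tfrac{N\lambda}4(e_j,0),\ N\mathbf 1_{j=1}\big)&&\text{for }j\le p,\\
&\big((\widehat a_i,0),\ \tfrac N4(0,e_i),\ 0\big)\quad\text{and}\quad\big((0,e_i),\ -\tfrac N4(\widehat a_i,0),\ 0\big)&&\text{for }i\le n.
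\end{align*}
Pad the list with zeros to length $N=2d$. Then
\[
I-M=\frac14\begin{bmatrix}\lambda I&\Ah^\top\\-\Ah&0\end{bmatrix},\qquad h=(e_1,0).
\]
In singular bases of $\Ah$, the matrix $4(I-M)$ splits into scalar blocks $\lambda$ and blocks $\left[\begin{smallmatrix}\lambda&s\\-s&0\end{smallmatrix}\right]$, where $s$ is a singular value. On the event~\eqref{eq:typical}, a block of the second kind has norm at most $\lambda+s\le4$, and smallest singular value at least $s^2/(\lambda+s)\ge\lambda/20$. The data set therefore belongs to $\mathbb{C}(d,\kappa)$.

The solution is $\theta^*=(v,\alpha)$, where $v=\frac4\lambda P_{\ker A}e_1$ and $\alpha=4(\Ah\Ah^\top)^{-1}\Ah e_1$. By~\eqref{eq:typical}, we have $\|v\|^2\ge8/\lambda$ and $\|\alpha\|^2\le320/\lambda$, so $\|\theta^*\|\le7\|v\|$. If $\widehat\theta$ has relative error at most $\eps$, then its first block $\widehat v$ satisfies $\|\widehat v-v\|\le7\eps\|v\|$. Hence $\widehat v\ne0$ and $\dist(\widehat v,\ker A)\le14\eps\|\widehat v\|$. \qed

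\paragraph{Proof of Corollary~\ref{cor:square}.}
Take $p=d+1$, and choose $n\le d$ with $K\lambda\in[10^{-5},2\cdot10^{-5}]$. Then~\eqref{eq:hyp} holds at accuracy $1/2$. Using the algorithm's free randomness, append $d-n$ Gaussian rows to $A$ to obtain $[X\ R]$. The vector $(\theta^*,-1)$ lies in $\ker A$. If the solver succeeds, then $\widehat v=(\widehat\theta,-1)$ satisfies $\dist(\widehat v,\ker A)\le\|\theta^*\|/4\le\|\widehat v\|/3$. \qed

\paragraph{Proof of Corollary~\ref{cor:td}.}
Take $p=d$ and $K\lambda\in[10^{-5},2\cdot10^{-5}]$, so that~\eqref{eq:hyp} holds at accuracy $1/2$. Let $\beta^2=18/(\chi-1)$. The buffer contains the transitions $\widehat a_i\to-\widehat a_i$ and $-\widehat a_i\to\widehat a_i$ for $i\le n$, a self-loop at each feature vector $\beta e_j$, and self-loops at zero as padding. Only the loop at $\beta e_1$ has a nonzero reward. Then
\[
NB=\beta^2I+2\Ah^\top\Ah,\qquad N(I-M)=(1-\gamma)\beta^2I+2(1+\gamma)\Ah^\top\Ah .
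\]
On the event~\eqref{eq:typical}, a deterministic rescaling of the features and the reward places this buffer in $\mathbb{C}_{\mathrm{TD}}(d,\chi,\gamma)$. Up to a scalar factor, the solution is
\[
\theta^*=(\Ah^\top\Ah+zI)^{-1}e_1,\qquad z=\frac{(1-\gamma)\beta^2}{2(1+\gamma)}\le\frac{18(1-\gamma)}\chi\le\frac{18c^2}{K^2}.
\]
For small $c$, we have $z\le\lambda^2/300$.

Let $v=P_{\ker A}\theta^*$. By~\eqref{eq:typical}, we have $\|v\|^2\ge\lambda/(2z^2)$ and $\|\theta^*-v\|^2\le320/\lambda^3\le\|v\|^2/100$. Moreover, $\|\Ah\theta^*\|^2\le20/\lambda\le z\|v\|^2$, and $2z\le\beta^2$. Consequently $N\|B^{1/2}\theta^*\|^2\le2\beta^2\|\theta^*\|^2$, while $NB\succeq\beta^2I$. Relative error $1/10$ in either norm therefore implies $\|\widehat\theta-\theta^*\|\le0.15\|\theta^*\|$. It follows that $\dist(\widehat\theta,\ker A)\le0.25\|\theta^*\|\le\|\widehat\theta\|/2$, which proves the lower bound.

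For the upper bound, reversibility makes $I-M$ symmetric, with $(1-\gamma)B\preceq I-M\preceq2B$. Apply the iteration of Section~\ref{sec:pf-upper} with $G=(I-M)/2$, $g=h/2$ and $\kappa^2=2\chi/(1-\gamma)$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{sec:pf-upper}

Let $G=(I-M)^\top(I-M)$ and $g=(I-M)^\top h$. Then $G\theta^*=g$, and the spectrum of $G$ lies in $[\kappa^{-2},1]$. Computing $g$, or a product with $G$, takes two passes over the data and $O(d)$ stored numbers.

Set $s=1+\kappa^{-2}$ and $X=sI-G$, so that $\op X\le1$. Let $T_j$ be the Chebyshev polynomials, and put $t_j=T_j(s)\ge\frac12(1+1/\kappa)^j$. Starting from $\theta_0=0$ and $\theta_1=g/s$, iterate
\[
t_{j+1}\theta_{j+1}=2t_j(X\theta_j+g)-t_{j-1}\theta_{j-1}.
\]
By induction, $t_j(\theta_j-\theta^*)=-T_j(X)\theta^*$. Hence $O(\kappa\log(1/\eps))$ iterations give relative error $\eps/2$.

An error introduced at iteration $i$ reaches iteration $j$ multiplied by $(t_i/t_j)U_{j-i}(X)$, where $U_{j-i}$ is a Chebyshev polynomial of the second kind. This matrix has norm at most $j+1$. All intermediate quantities are polynomially bounded in $d\kappa/\eps$, and $\|\theta^*\|\ge1$. Therefore $O(\log(d\kappa/\eps))$ bits per number suffice. \qed

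\section{Discussion}\label{sec:disc}

We have determined how often stored data must be reread to solve a projected linear equation with subquadratic memory, for condition numbers up to nearly logarithmic in the dimension. In this range, the dependence on conditioning that is familiar from iterative methods is forced by the memory constraint alone. Several questions remain open.
\begin{itemize}
\item Our bounds stop growing at order $\log d/\log\log d$ passes, because beyond that point large blocks with a common signature need not exist. A polynomial bound would go past what is known for any explicit problem on branching programs whose memory can hold the output.
\item We charge one access for an entire observation. It is open whether $\Omega(d^2\kappa\log(1/\eps))$ accesses are needed when single entries can be read adaptively.
\item Corollary~\ref{cor:td} concerns constant accuracy. We do not obtain the factor $\log(1/\eps)$ for positive definite systems, and we do not know the sharp dependence on $1/(1-\gamma)$ for buffers that are not reversible.
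\end{itemize}

\end{document}
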